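\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Stochastic Recursive Inclusions under Persistent Bias:\\
Exact Input-to-State Gain Conditions\\ for Almost Sure Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when input-to-state stability (ISS) of the limiting
differential inclusion is enough to control a stochastic recursive inclusion
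with a non-diminishing bias of size $\epsilon$. Paul, Shenoy and Mahindrakar
proved convergence to a neighborhood of the equilibrium for iterates that are
assumed to be almost surely bounded. We replace this assumption by an integral
test on the ISS gain $\gamma$. For set-valued mean fields that are Lipschitz at
large scales, and noise of subquadratic variance, $\int^\infty dr/\gamma(r)=\infty$
implies $\limsup_n\norm{x_n}\le\gamma(\epsilon)$ almost surely, for every
$\epsilon\ge0$. For one-sided Lipschitz mean fields, or noise of quadratic
variance, the test is $\int^\infty r\,dr/\gamma(r)^2=\infty$. Both tests are
exact: every gain that is at least linear and fails a test is the gain of a
system in $\R^3$, of the corresponding class, whose iterates diverge. For general
Marchaud maps even a linear gain is insufficient. For step-sizes $n^{-a}$ and
gains $r\log^p r$, the critical exponent in the Lipschitz case is $p=a/(1-a)$.
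\end{abstract}

\section{Introduction}
We consider the stochastic recursive inclusion
\begin{equation}\label{eq:sri}
x_{n+1}=x_n+\alpha_n(v_n+b_n+M_{n+1}),\qquad v_n\in H(x_n),\quad \norm{b_n}\le\epsilon .
\end{equation}
Here $H:\R^d\rightrightarrows\R^d$ is the mean field, $\alpha_n$ is the
step-size, $M_{n+1}$ is martingale difference noise, and $b_n$ is a bias that
need not vanish. Such a bias occurs, for instance, when subgradients are estimated
from noisy function values.

Bounded trajectories of \eqref{eq:sri} are described by the theory of Bena\"im,
Hofbauer and Sorin \cite{BHS}, which Tadi\'c and Doucet \cite{TD} applied to
biased gradient search. Paul, Shenoy and Mahindrakar \cite{PSM} proposed to treat
the bias as an input of the system
\begin{equation}\label{eq:di}
\dot y(t)\in H(y(t))+u(t).
\end{equation}
Their main result \cite[Theorem 1]{PSM} assumes that \eqref{eq:di} is
input-to-state stable (ISS) and that the iterates are almost surely bounded. It
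concludes that they end up in any prescribed neighborhood of the origin if
$\epsilon$ is small.

Boundedness is the difficult hypothesis, and there are two standard ways to
verify it. The first requires stability of a scaling limit of $H$ at infinity
\cite{BM,RB}. The second requires a Lyapunov function of quadratic growth with a
Lipschitz gradient \cite{Vid,NNNM}. The proof of \cite[Theorem 2]{PSM}, which
concerns single-valued Lipschitz fields, also uses such a function. ISS provides
neither of these. We ask what can be concluded from the ISS gain $\gamma$ alone.
Our contributions are as follows.

\begin{itemize}
\item \textbf{Convergence without a Boundedness Assumption.}
Under the tests in the table below, the iterates are almost surely bounded and
$\limsup_n\norm{x_n}\le\gamma(\epsilon)$ for every $\epsilon\ge0$
(Theorems~\ref{thm:main} and~\ref{thm:bdd}). The map $H$ may be set-valued and
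discontinuous, and the noise variance may grow like $\norm{x_n}^\theta$. Weakening
the Lipschitz hypothesis was listed as an open direction in \cite{PSM}.
\begin{center}\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
Marchaud map $H$ & $\theta<2$ & $\theta=2$\\\hline
Lipschitz at large scales & $\int^\infty dr/\gamma(r)=\infty$ & $\int^\infty r\,dr/\gamma(r)^2=\infty$\\
one-sided Lipschitz at large scales & $\int^\infty r\,dr/\gamma(r)^2=\infty$ & $\int^\infty r\,dr/\gamma(r)^2=\infty$\\
no further regularity & linear gain is insufficient & linear gain is insufficient
\end{tabular}
\end{center}

\item \textbf{Sharpness.}
Each test is also necessary for the conclusion to hold throughout the class of
systems with gain $\gamma$ (Theorem~\ref{thm:sharp}). In particular, a globally
Lipschitz ISS field can have divergent iterates with no noise and no bias. The
same construction shows that the first test applies to systems that neither
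standard method can reach (Remark~\ref{rem:beyond}).

\item \textbf{Polynomial Step-Sizes.}
For $\alpha_n=\alpha_0(n+1)^{-a}$, Lipschitz fields and $\theta<2$, a gain of
order $r\log^pr$ guarantees convergence if $p<a/(1-a)$ and does not if
$p>a/(1-a)$ (Theorem~\ref{thm:poly}).
\end{itemize}

Several ingredients come from earlier work. Gr\"une \cite{Gru} studied
discretizations through ISS-type robustness of a perturbed system. The one-sided
Lipschitz condition, and the way we select velocities under it, follow Donchev and
Farkhi \cite{DF}. The proof of Theorem~\ref{thm:bdd} is a discrete stochastic
Bihari argument in the spirit of \cite{RS,Gei}, carried out with a function of
Az\'ema--Yor type \cite{AY}. Stable systems that are destabilized by integrable or
decaying inputs were constructed in \cite{SK,TH}. Those systems are not ISS,
whereas ours tolerate every bounded input.

\section{Notation and Preliminaries}
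We write $\norm\cdot$ for the Euclidean norm, $s\vee s'=\max\{s,s'\}$ and
$s_+=s\vee0$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual
ones \cite{Kha}. We put
\[
t(n)=\sum_{k<n}\alpha_k,\qquad X_n=1+\norm{x_n},
\]
and let $\bar x(\cdot)$ be the piecewise linear path with $\bar x(t(n))=x_n$. The
letter $C$ denotes a deterministic constant that may change from line to line.

A set-valued map $H$ is \emph{Marchaud} if it has a closed graph and nonempty
compact convex values, and $\norm v\le\kappa(1+\norm x)$ for some $\kappa$ and all
$v\in H(x)$. The associated differential inclusion then has global absolutely
continuous solutions, and locally uniform limits of solutions are solutions
\cite[Chapters 1--2]{AC}.

\section{Asymptotic Convergence Analysis}
We work under four standing assumptions.

\begin{assumption}\label{as:iss}
There are $\beta\in\mathcal{KL}$ and a gain $\gamma\in\mathcal K_\infty$ such
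that, for every locally bounded measurable $u$, every solution of \eqref{eq:di}
satisfies
\[
\norm{y(t)}\le\beta(\norm{y(0)},t)+\gamma\Big(\sup_{s\le t}\norm{u(s)}\Big),\qquad t\ge0 .
\]
\end{assumption}

\begin{assumption}\label{as:step}
The step-sizes are positive and deterministic, $\sum_n\alpha_n=\infty$ and
$\sum_n\alpha_n^2<\infty$.
\end{assumption}

\begin{assumption}\label{as:mar}
The map $H$ is Marchaud.
\end{assumption}

\begin{assumption}\label{as:noise}
The point $x_0$ is deterministic, and $x_n,v_n,b_n$ are adapted to a filtration
$(\F_n)$. For some $K>0$ and $\theta\in[0,2]$,
\[
\E[M_{n+1}\mid\F_n]=0,\qquad \E[\norm{M_{n+1}}^2\mid\F_n]\le KX_n^\theta .
\]
\end{assumption}

Assumption~\ref{as:iss} is the estimate that \cite{PSM} obtains from an
ISS-Lyapunov function. The noise in \cite{PSM} corresponds to $\theta=0$.

We distinguish two degrees of regularity. For $q\in\{1,2\}$, the map $H$
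satisfies $(\mathrm R_q)$ if there is $L>0$ such that, for all $x,y$ and
$v\in H(x)$, some $w\in H(y)$ satisfies
\begin{align}
\norm{v-w}&\le L(1+\norm{x-y}),\tag{$\mathrm R_1$}\\
\ip{x-y}{v-w}&\le L(1+\norm{x-y}^2),\tag{$\mathrm R_2$}
\end{align}
respectively. Condition $(\mathrm R_1)$ holds for the sum of a Hausdorff--Lipschitz
map and an arbitrary bounded map. It implies $(\mathrm R_2)$, which also holds for
the negative subdifferential of a weakly convex function. The corresponding tests
on the gain are
\begin{equation}
\int_1^\infty\frac{r^{q-1}}{\gamma(r)^q}\,dr=\infty .\tag{$\mathrm O_q$}
\end{equation}
A gain of order $r\log^pr$ satisfies $(\mathrm O_q)$ exactly when $p\le1/q$.

We use the following known description of bounded trajectories.

\begin{proposition}[{\cite[Proposition 1.3, Theorems 4.1 and 4.2]{BHS}}]\label{prop:bhs}
Let Assumptions~\ref{as:step} and~\ref{as:mar} hold. Consider a sample path on
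which $\{x_n\}$ is bounded and $\sum_n\alpha_nM_{n+1}$ converges. Then every
sequence $s_k\to\infty$ has a subsequence along which $\bar x(s_k+\cdot)$
converges locally uniformly to a solution of \eqref{eq:di} with
$\norm{u(\cdot)}\le\epsilon$.
\end{proposition}

\begin{theorem}[Almost Sure Convergence]\label{thm:main}
Let Assumptions~\ref{as:iss}--\ref{as:noise} hold and let $\epsilon\ge0$. Then
\begin{equation}\label{eq:limit}
\limsup_{n\to\infty}\norm{x_n}\le\gamma(\epsilon)
\end{equation}
almost surely on the event $\{\sup_n\norm{x_n}<\infty\}$. This event has
probability one in each of the following cases:
\begin{enumerate}
\item[(i)] $(\mathrm R_1)$ and $(\mathrm O_1)$ hold, and $\theta<2$;
\item[(ii)] $(\mathrm R_2)$ and $(\mathrm O_2)$ hold.
\end{enumerate}
\end{theorem}

\begin{proof}
The first assertion is a quantitative form of \cite[Theorem 1]{PSM}. On the event
in question, the martingale $\sum_n\alpha_nM_{n+1}$ has summable conditional
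variances, so it converges almost surely there. Fix such a path, and choose
$n_k\to\infty$ along which $\norm{x_{n_k}}$ tends to the upper limit. Apply
Proposition~\ref{prop:bhs} with $s_k=t(n_k)-T$, and then
Assumption~\ref{as:iss}. This gives
\[
\limsup_n\norm{x_n}\le\beta\big(\sup_n\norm{x_n},T\big)+\gamma(\epsilon).
\]
Let $T\to\infty$. The second assertion is Theorem~\ref{thm:bdd} below.
\end{proof}

The radius in \eqref{eq:limit} is attained by $H(x)=\{-x\}$, $\gamma(r)=r$ and a
constant bias of norm $\epsilon$.

\section{Almost Sure Boundedness}\label{sec:bdd}
We build a single solution of \eqref{eq:di} that follows the iterates for all
time, using the tracking error as a feedback input. ISS bounds the iterates in
terms of the largest past error, while the error grows at a rate controlled by the
iterates. Condition $(\mathrm O_q)$ prevents this loop from diverging. The next
proposition, proved in Appendix~\ref{app:track}, describes one step of the
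construction.

\begin{proposition}\label{prop:track}
Let Assumptions~\ref{as:step} and~\ref{as:mar} and condition $(\mathrm R_q)$
hold. There are constants $\lambda,c,C_0>0$ with the following property. For all
$n$, all $x,y_0\in\R^d$, $v\in H(x)$ and $\norm b\le\epsilon$, there is an
absolutely continuous path $y$ on $[0,\alpha_n]$ with $y(0)=y_0$ such that, with
$\xi(s)=x+s(v+b)-y(s)$,
\begin{align}
\dot y(s)&\in H(y(s))+\lambda\xi(s)\quad\text{for almost all }s,\label{eq:obs}\\
\norm{\xi(s)}^q&\le e^{-s}\norm{\xi(0)}^q+(1-e^{-s})\big(c^q+C_0\alpha_n(1+\norm x)^q\big)
\quad\text{for all }s.\label{eq:err}
\end{align}
The endpoint $y(\alpha_n)$ can be chosen as a Borel function of $(x,v,b,y_0)$.
\end{proposition}

Start from $y_0=x_0$. Apply the proposition successively to $(x_n,v_n,b_n,y_n)$,
and call the endpoint $y_{n+1}$. Let $\xi_n=x_n-y_n$, and let $\bar\xi_n$ be the
value of $\xi$ at the end of step $n$. Both are $\F_n$-measurable, and
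$\xi_{n+1}=\bar\xi_n+\alpha_nM_{n+1}$. The squared distance to a ball has a
$2$-Lipschitz gradient. Hence, for every $c'\ge0$,
\begin{equation}\label{eq:noise}
\E\big[(\norm{\xi_{n+1}}-c')_+^2\mid\F_n\big]\le(\norm{\bar\xi_n}-c')_+^2+K\alpha_n^2X_n^\theta .
\end{equation}
The paths join into a solution of \eqref{eq:di} with input $\lambda\xi$. Suppose
that $\norm\xi\le c+r$ during steps $0,\dots,n-1$ and that $\norm{\xi_n}\le c+r$.
Then Assumption~\ref{as:iss} gives
\begin{equation}\label{eq:Gamma}
X_n\le\Gamma(r):=1+\beta(\norm{x_0},0)+\gamma(\lambda(c+r))+c+r .
\end{equation}
Define the increasing functions
\[
\psi(r)=\begin{cases}r\Gamma(r)+\Gamma(r)^\theta,&q=1,\\ \Gamma(r)^2,&q=2,\end{cases}
\qquad\qquad \Phi(r)=\int_0^r\frac{2s\,ds}{\psi(s)} .
\]

\begin{theorem}\label{thm:bdd}
Let Assumptions~\ref{as:iss}--\ref{as:noise} and $(\mathrm R_q)$ hold. Then, for
all $r>0$,
\begin{equation}\label{eq:tail}
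\PP\Big(\sup_nX_n>\Gamma(r)\Big)\le\frac{2C_0+K}{\Phi(r)}\sum_n\alpha_n^2 .
\end{equation}
In cases (i) and (ii) of Theorem~\ref{thm:main}, with $q=1$ and $q=2$
respectively, $\Phi(r)\to\infty$. The iterates are then almost surely bounded.
\end{theorem}

\begin{proof}
\emph{Step 1: scalar inequalities.} Put
\[
r_n=(\norm{\xi_n}-c)_+,\qquad \hat r_n=(r_n^q+C_0\alpha_n^2X_n^q)^{1/q}.
\]
By \eqref{eq:err}, throughout step $n$ we have
$\norm\xi^q\le(c+r_n)^q+C_0\alpha_n^2X_n^q\le(c+\hat r_n)^q$. Let
\[
\ell_n=\max\{r_0,\hat r_0,r_1,\dots,\hat r_{n-1},r_n\},\qquad \hat\ell_n=\ell_n\vee\hat r_n .
\]
Then \eqref{eq:Gamma} and \eqref{eq:noise} yield
\begin{equation}\label{eq:scalar}
X_n\le\Gamma(\ell_n),\qquad
\E[r_{n+1}^2\mid\F_n]\le\hat r_n^2+K\alpha_n^2\psi(\ell_n).
\end{equation}

\emph{Step 2: a supermartingale.} For $r,\ell\ge0$ define
\[
W(r,\ell)=\begin{cases}\Phi(\ell)-(\ell^2-r^2)/\psi(\ell),&r\le\ell,\\ \Phi(r),&r\ge\ell.\end{cases}
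\]
Since $\Phi(\ell)\ge\ell^2/\psi(\ell)$, we have $W\ge0$. Also
$W(r,\ell)=W(r,r\vee\ell)$ and $\partial_rW=2r/\psi(r\vee\ell)$. In particular $W$
is concave as a function of $r^2$, so
\begin{equation}\label{eq:concave}
W(r',\ell)\le W(r,\ell)+\frac{r'^2-r^2}{\psi(\ell)}\qquad(0\le r\le\ell,\ r'\ge0).
\end{equation}
Set $W_n=W(r_n,\ell_n)$ and $\hat W_n=W(\hat r_n,\hat\ell_n)=W(\hat r_n,\ell_n)$.
We claim that
\[
\hat W_n\le W_n+2C_0\alpha_n^2 .
\]
For $q=2$ this follows from \eqref{eq:concave} and $X_n^2\le\psi(\ell_n)$. For
$q=1$ it follows from $\partial_rW(\cdot,\ell_n)\le2/\Gamma(\ell_n)$ and
$\hat r_n-r_n\le C_0\alpha_n^2\Gamma(\ell_n)$. Next,
$W_{n+1}=W(r_{n+1},\hat\ell_n)$, so \eqref{eq:scalar} and \eqref{eq:concave} give
\[
\E[W_{n+1}\mid\F_n]\le\hat W_n+K\alpha_n^2 .
\]
Add to each term of the sequence $W_0,\hat W_0,W_1,\hat W_1,\dots$ the sum of the
increments $2C_0\alpha_k^2$ and $K\alpha_k^2$ still to come. The result is a
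nonnegative supermartingale with initial value $(2C_0+K)\sum_n\alpha_n^2$.

If $X_n>\Gamma(r)$ for some $n$, then $\ell_n>r$. At the index where the maximum
$\ell_n$ is attained, the sequence takes the value $\Phi(\ell_n)>\Phi(r)$. The
maximal inequality for nonnegative supermartingales now proves \eqref{eq:tail}.

\emph{Step 3: divergence of $\Phi$.} We have $r\le\kappa(1+\gamma(r))$ for all
$r>0$. Indeed, a solution with constant input $u$ of norm $r$ satisfies
$\limsup_t\norm{y(t)}\le\gamma(r)$ and
$\frac{d}{dt}\ip{y}{u/r}\ge r-\kappa(1+\norm y)$, so it would be unbounded if the
inequality failed. Hence $\Gamma(s)\le C\gamma(2\lambda s)$ for large $s$, and
$(\mathrm O_q)$ implies $\int_1^\infty s^{q-1}\Gamma(s)^{-q}ds=\infty$. This
settles case (ii).

In case (i), choose $\theta'\in(1,2)$ with $\theta'\ge\theta$. On the set where
$\Gamma(s)^{\theta'-1}>s$, we have $1/\Gamma(s)<s^{-1/(\theta'-1)}$, which is
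integrable at infinity. So $1/\Gamma$ has infinite integral over the complement of
this set. On the complement, $2s/\psi(s)\ge1/\Gamma(s)$.
\end{proof}

\begin{remark}\label{rem:lyap}
For comparison we recall the classical Lyapunov argument, which covers the setting
used in the proof of \cite[Theorem 2]{PSM}. Suppose that
$V(x)\ge c_1\norm x^2$ with $c_1>0$, that $\nabla V$ is Lipschitz, and that
$\ip{\nabla V(x)}{v+b}\le0$ whenever $V(x)\ge V_0$, $v\in H(x)$ and
$\norm b\le\epsilon$. Let $\chi$ be smooth and nondecreasing, zero on $[0,V_0]$,
and of slope one on $[V_0+1,\infty)$. Then $\tilde V=\chi\circ V$ has a Lipschitz
gradient, and Assumptions~\ref{as:step}--\ref{as:noise} give
\[
\E[\tilde V(x_{n+1})\mid\F_n]\le(1+C\alpha_n^2)\tilde V(x_n)+C\alpha_n^2 .
\]
The iterates are therefore bounded by the Robbins--Siegmund theorem \cite{RoS},
even for $\theta=2$. The next section shows that an ISS system need not have such
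a $V$.
\end{remark}

\section{Sharpness of the Gain Conditions}\label{sec:sharp}
We consider gains with $\inf_{r>0}\gamma(r)/r>0$. Every gain of a single-valued
globally Lipschitz field has this property, by the argument of Step~3 above.

\begin{theorem}\label{thm:sharp}
Let $\gamma\in\mathcal K_\infty$ satisfy $\inf_{r>0}\gamma(r)/r>0$. In each case
below there are a locally Lipschitz field $h:\R^3\to\R^3$, step-sizes, a noise
sequence and a point $x_0$ such that Assumptions~\ref{as:iss}--\ref{as:noise} hold
for $H=\{h\}$ with gain $\gamma$, the bias is zero, and $\norm{x_n}\to\infty$
almost surely.
\begin{enumerate}
\item[(a)] If $(\mathrm O_1)$ fails, one can take $h$ globally Lipschitz and $M_n\equiv0$.
\item[(b)] If $(\mathrm O_2)$ fails, one can take $h$ globally Lipschitz and $\theta=2$.
\item[(c)] If $(\mathrm O_2)$ fails, one can take $h$ satisfying $(\mathrm R_2)$ and $M_n\equiv0$.
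\item[(d)] For every such $\gamma$, one can take $M_n\equiv0$.
\end{enumerate}
\end{theorem}

All four cases use one family of fields. The flow moves outward, except near a
sequence of thin barriers. A slow drift in the third coordinate eventually carries
any trajectory held at a barrier into a region where it falls back. The iterates
cross each barrier before this happens.

Let $R_j=2^jR_0$ with $R_0\ge1$. Let $0<m_0\le m_1\le\cdots$ satisfy
\[
m_j\to\infty,\qquad \delta_j:=m_j/R_j\le1/100 .
\]
Let $m(\cdot)$ be the piecewise linear function with $m(0)=0$ and $m(R_j)=m_j$. It
is nondecreasing and Lipschitz, and $m(\rho)\le\rho/100$. Let $D$ be a locally
Lipschitz function with $0\le D(\rho)\le\rho$ that vanishes on
$\mathcal Z=[0,R_0]\cup\{R_1,R_2,\dots\}$. Put
\[
\varphi=D-m,\qquad g(\rho,z)=\max\big\{-\rho,\ \min\{\varphi(\rho),\,3\rho-4|z|\}\big\}.
\]
Then $|g|\le\rho$ and $g\le\varphi(\rho)$. Moreover $g=\varphi(\rho)$ if
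$|z|\le\rho/2$, and $g=-\rho$ if $|z|\ge\rho$.

On $\R^2$ we choose a norm $N$ and a Lipschitz field $J$ as follows:
\begin{itemize}
\item in case (a), $N$ is Euclidean and $J(y)=(-y_2,y_1)$;
\item in case (b), $N(y)=|y_1|+|y_2|$ and $J(y)=\min\{|y_1|,|y_2|\}\,(\sgn y_1,-\sgn y_2)$;
\item in cases (c) and (d), $N$ is Euclidean and $J=0$.
\end{itemize}
In case (a), $N(\sigma y+sJ(y))=\sqrt{\sigma^2+s^2}\,N(y)$. In the other cases,
$N(\sigma y+sJ(y))=\sigma N(y)$ for $0\le s\le\sigma$. For
$x=(y,z)\in\R^2\times\R$ and $\rho=N(y)$, define
\begin{equation}\label{eq:field}
h(y,z)=\Big(g(\rho,z)\frac{y}{\rho}+J(y),\ \ m(\rho)-\sgn(z)(|z|-\rho)_+\Big),
\end{equation}
where the first component is $0$ at $y=0$. Because $|g|\le\rho$, the field $h$ is
locally Lipschitz and has linear growth. It is globally Lipschitz if $D$ is. The
next proposition is proved in Appendix~\ref{app:iss}.

\begin{proposition}\label{prop:iss}
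For $U\ge0$, let $j$ be the least index with $4U\le m_j$. Put $Q(U)=2U/\delta_0$
if $j=0$, and $Q(U)=R_j$ otherwise. Then \eqref{eq:field} satisfies
Assumption~\ref{as:iss} with any gain $\gamma_0\in\mathcal K_\infty$ such that
$\gamma_0\ge4Q$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Step 1: the gain.} Replacing $(h,\alpha_n,M_n)$ by
$(\Lambda h,\alpha_n/\Lambda,\Lambda M_n)$ leaves the iterates unchanged and turns
a gain $\gamma_0$ into $\gamma_0(\cdot/\Lambda)$. It is thus enough to arrange
$4Q(U)\le\gamma(\Lambda U)$ for some $\Lambda\ge1$ and all $U$.

In case (d), take $R_0=1$ and $m_j=R_j/100$. Then $Q(U)\le800U$, which suffices.

In the other cases take $m_j=4\gamma^{-1}(8R_j)$. Let $q=1$ in (a), and $q=2$ in
(b) and (c). By Tonelli's theorem,
\[
\sum_j\delta_j^q=4^q\int_0^\infty qr^{q-1}\sum_{j:\,8R_j\ge\gamma(r)}R_j^{-q}\,dr
\le C\int_0^\infty\frac{r^{q-1}\,dr}{(\gamma(r)\vee R_0)^q},
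\]
with $C$ independent of $R_0$. Since $(\mathrm O_q)$ fails, the right side is
finite and tends to $0$ as $R_0\to\infty$. Fix $R_0$ so that all
$\delta_j\le1/100$. If $m_{j-1}<4U\le m_j$, then $\gamma(U)>8R_{j-1}=4Q(U)$. For
$4U\le m_0$ the function $Q$ is linear. Hence a suitable $\Lambda$ exists.

\emph{Step 2: the barriers.} Let $w_j=3m_{j+1}$ in (a)--(c), and $w_j=1/20$ in
(d). On $[R_j,R_{j+1}]$ define
\[
D(\rho)=\begin{cases}
\dist(\rho,\mathcal Z)&\text{in (a), (b)},\\
\min\{\rho-R_j,\ R_j(R_{j+1}-\rho)/(2w_j)\}&\text{in (c)},\\
\rho\min\{1,\,20\dist(\rho,\mathcal Z)\}&\text{in (d)}.
\end{cases}
\]
In (a) and (b) the field is globally Lipschitz. In (c), for fixed $z$, the
function $g(\rho,z)-3\rho$ is nonpositive and nonincreasing in $\rho$. Therefore
$y\mapsto(g-3\rho)y/\rho$ is the gradient of a concave function. Since $g$ is
$4$-Lipschitz in $z$ and the last component of $h$ is Lipschitz, $(\mathrm R_2)$
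follows.

Let $I_j=[R_j+w_j,R_{j+1}-w_j]$. The gap between $I_j$ and $I_{j+1}$ has length
$G_j=w_j+w_{j+1}$. In all cases $w_j\le0.06R_j$, $G_j\le0.18R_j$, and
$\varphi\ge2m$ on $I_j$. In (a)--(c) we have $G_j/R_j\le24\delta_{j+2}$, and in
(d) we have $G_j/R_j=2^{-j}/10$. Consequently
\begin{equation}\label{eq:gaps}
\sum_jG_j/R_j<\infty\ \text{ in (a)},\qquad
\sum_j(G_j/R_j)^2<\infty\ \text{ in (b)--(d)}.
\end{equation}

\emph{Step 3: crossing $I_j$.} Start from $x_0=((R_0+w_0,0),0)$. Consider a
noise-free step of size $\alpha\le1$ from a point with $\rho\in I_j$ and
$0\le z\le\rho/2$. It leads to
\begin{equation}\label{eq:step}
z^+=z+\alpha m(\rho),\qquad
\rho^+=\begin{cases}\sqrt{(\rho+\alpha\varphi(\rho))^2+\alpha^2\rho^2}&\text{in (a)},\\
\rho+\alpha\varphi(\rho)&\text{in (b)--(d)}.\end{cases}
\end{equation}
Thus $2\alpha m(\rho)\le\rho^+-\rho\le2\alpha\rho$, and the condition
$0\le z\le\rho/2$ is preserved.

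We cross $I_j$ from its left endpoint by noise-free steps of size $2^{-j}m_0/R_j$.
The last step is shortened so that $\rho$ lands exactly on the right endpoint. The
length of $I_j$ lies between $R_j/2$ and $R_j$, so these step-sizes add up to at
least $1/8$ and at most $R_j/(2m_0)$. Their squares add up to at most $2^{-j}$.

\emph{Step 4: crossing the gaps.} From the right endpoint $\rho$ of $I_j$ we
move, in one step of size $\alpha\le1$, to the left endpoint $\rho+G_j$ of
$I_{j+1}$.

In (a), $\rho^+$ is continuous in $\alpha$ and $\rho^+\ge\rho\sqrt{1+\alpha^2}$.
Hence the target is reached with $\alpha^2\le(1+G_j/\rho)^2-1\le3G_j/R_j$.

In (c) and (d), $\varphi(\rho)\ge R_j/3$. Hence the target is reached with
$\alpha\le3G_j/R_j$.

In (b), let $S_j=G_0+\dots+G_j\le0.36R_j$ and $S_{-1}=0$. We maintain
$|y_2|\le S_{j-1}$ while $\rho\in I_j$. This implies $|y_2|\le|y_1|$. A
noise-free step therefore multiplies $y_2$ by
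$1+\alpha\varphi(\rho)/\rho-\alpha\in[0,1]$, and the bound persists in Step~3. At
the right endpoint take $\alpha=S_j/R_j$. The noise-free step would increase $\rho$
by $\alpha\varphi(\rho)\le w_j<G_j$. Let $\zeta$ be the value of $y_2$ that it
would produce, and put $A=|\zeta|+G_j-\alpha\varphi(\rho)$, so that
$|\zeta|<A\le S_j$. Choose the noise by
\[
\alpha M=((0,\pm A-\zeta),0)\quad\text{with conditional probabilities}\quad
\tfrac12(1\pm\zeta/A).
\]
Then $M$ has conditional mean zero, and its conditional second moment is
$(A^2-\zeta^2)/\alpha^2\le R_j^2\le2\norm x^2$. For either sign, the new point has
$|y_2|=A\le S_j$, $\rho^+=\rho+G_j$ and $0\le z^+\le\rho^+/2$. So $\rho_n$ and
$z_n$ are deterministic, and so are the step-sizes. Finally,
$S_j/R_j=\sum_{i\le j}2^{i-j}G_i/R_i$ is square summable, by \eqref{eq:gaps} and
Young's convolution inequality.

In every case, \eqref{eq:gaps} shows that the steps across the gaps are square
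summable. Together with Step~3 this gives Assumption~\ref{as:step}. By
construction $\rho_n\to\infty$.
\end{proof}

\begin{remark}
A locally Lipschitz ISS field has a smooth ISS-Lyapunov function \cite{SW}. The
example in (a) therefore satisfies Assumptions 1--5 of \cite{PSM}, which are the
hypotheses listed in \cite[Theorem 2]{PSM}. That statement thus needs additional
conditions, such as the quadratic bounds on $V$ and the Lipschitz continuity of
$\nabla V$ that are used in its proof. With these it holds, by
Remark~\ref{rem:lyap}.
\end{remark}

\begin{remark}\label{rem:beyond}
The gain $\gamma(r)=r\log(e+r)$ satisfies $(\mathrm O_1)$ but not
$(\mathrm O_2)$. Let $h$ be the Lipschitz field provided by (b).
Theorem~\ref{thm:main}(i) applies to $h$ for every bias level and every noise with
$\theta<2$. On the other hand, no criterion that also tolerates $\theta=2$ can
apply to $h$. This excludes the scaling criteria of \cite{BM,RB} and every
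Lyapunov function as in Remark~\ref{rem:lyap}, including those required in
\cite{Vid,NNNM}.
\end{remark}

\section{Polynomial Step-Sizes}
The step-sizes in Theorem~\ref{thm:sharp} depend on the field. A threshold also
exists for the usual polynomial schedules. For example, for the exponent $a=0.6$
used in the simulations of \cite{PSM}, the critical gain is $r\log^{3/2}r$.

\begin{theorem}\label{thm:poly}
Let $\alpha_n=\alpha_0(n+1)^{-a}$ with $1/2<a<1$, and let $p^*=a/(1-a)$.
\begin{enumerate}
\item[(i)] Let Assumptions~\ref{as:iss}, \ref{as:mar}, \ref{as:noise} and
$(\mathrm R_1)$ hold with $\theta<2$. If $\gamma(r)=O(r\log^pr)$ for some
$0\le p<p^*$, then \eqref{eq:limit} holds almost surely for every $\epsilon\ge0$.
\item[(ii)] For every $p>p^*$ there is a globally Lipschitz ISS field on $\R^3$,
with gain $O(r\log^pr)$, whose iterates without noise or bias diverge from some
initial point.
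\end{enumerate}
\end{theorem}

\begin{proof}
(i) It suffices to prove boundedness. We use the construction of
Section~\ref{sec:bdd} with $q=1$. For some $C_1$ we have
$\E[X_{n+1}\mid\F_n]\le(1+C_1\alpha_n)X_n$, so $X_ne^{-C_1t(n)}$ is a nonnegative
supermartingale. Fix $A>1$. With probability at least $1-X_0/A$, the bound
\begin{equation}\label{eq:apriori}
X_n\le Ae^{C_1t(n)}
\end{equation}
holds for all $n$. Since $\alpha_n\le C(1+t(n))^{-p^*}$, this bound implies
$\alpha_n\le C_A(1+\log X_n)^{-p^*}$. Moreover
\[
\max_{1\le X\le\Gamma(\ell)}X(1+\log X)^{-p^*}=O(\ell\log^{p-p^*}\ell)=o(\ell).
\]
So for all large $\ell$, \eqref{eq:apriori} and $X_n\le\Gamma(\ell)$ together
imply $C_0\alpha_nX_n\le\ell/2$.

Let $\tau$ be the first $n$ at which \eqref{eq:apriori} fails or
$\norm{\xi_n}>c+\ell$. Induction with \eqref{eq:Gamma} and \eqref{eq:err} shows
that, for $n<\tau$, we have $X_n\le\Gamma(\ell)$, and
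$\norm\xi\le\norm{\xi_n}\vee(c+\ell/2)$ during step $n$. Put
$Z_n=(\norm{\xi_n}-c-\ell/2)_+^2$. By \eqref{eq:noise},
\[
\E[Z_{n+1}\mid\F_n]\le Z_n+K\alpha_n^2\Gamma(\ell)^\theta\quad\text{on }\{n<\tau\}.
\]
The iterates are bounded on $\{\tau=\infty\}$. Stopping at $\tau$ therefore gives
\[
\PP\Big(\sup_nX_n=\infty\Big)\le\frac{X_0}{A}+\frac{4K\Gamma(\ell)^\theta}{\ell^2}\sum_n\alpha_n^2 .
\]
Let $\ell\to\infty$ and then $A\to\infty$.

(ii) After rescaling $h$ we may assume $\alpha_0=1$. Use the field of case (a) in
Section~\ref{sec:sharp}, with $R_0=1$ and $\delta_j=(j+j_0)^{-p}$. For large $j_0$
the numbers $m_j=2^j\delta_j$ are admissible. If $4U>m_{j-1}$, then
$j\le C\log(e+U)$ and $R_j<8U(j+j_0)^p$. So $Q(U)\le CU\log^p(e+U)$, and
Proposition~\ref{prop:iss} gives the required gain.

Start from $x_0=((1,0),0)$. We prove by induction that $\rho_n\ge1$ and
\begin{equation}\label{eq:ind}
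0\le z_n\le\rho_n/2,\qquad \alpha_n\ge9\delta_j\ \text{ if }\rho_n\in[R_j,R_{j+1}).
\end{equation}
Suppose that \eqref{eq:ind} holds at an index $k$, with $\rho_k\in[R_j,R_{j+1})$.
The formula \eqref{eq:step} for case (a) is valid at this point. Using
$|\varphi(\rho)|\le\rho/3$, $\alpha_k\le1$ and $m(\rho_k)\le\delta_j\rho_k$, we get
\begin{equation}\label{eq:progress}
\rho_{k+1}-\rho_k\ge\alpha_k\varphi(\rho_k)+\tfrac13\alpha_k^2\rho_k
\ge\alpha_k\big(D(\rho_k)+2\delta_j\rho_k\big).
\end{equation}
Thus $\rho$ increases, and the first part of \eqref{eq:ind} holds at $k+1$. Since
$D$ is $1$-Lipschitz, \eqref{eq:progress} also gives
$\alpha_k\le2\int_{\rho_k}^{\rho_{k+1}}d\rho/(D(\rho)+\delta_jR_j)$. We bound the
last step taken from $[R_j,R_{j+1})$ by $1$. As long as \eqref{eq:ind} holds, the
steps taken from this interval then add up to at most
\[
1+2\int_{R_j}^{R_{j+1}}\frac{d\rho}{D(\rho)+\delta_jR_j}
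=1+4\log\Big(1+\frac1{2\delta_j}\Big)\le5\log\frac1{\delta_j}.
\]
Now assume \eqref{eq:ind} at all indices below $n$, and let
$\rho_n\in[R_j,R_{j+1})$. Then
\[
1+t(n)\le6(j+1)\log(1/\delta_j)\le6\delta_j^{-1/p}\log(1/\delta_j).
\]
Since $1+t(n)\ge(n+1)^{1-a}$, it follows that
\[
\alpha_n\ge(1+t(n))^{-p^*}\ge\delta_j^{p^*/p}\big(6\log(1/\delta_j)\big)^{-p^*}\ge9\delta_j .
\]
The last inequality holds for all $j$ once $j_0$ is large, because $p^*<p$. This
completes the induction, including the case $n=0$. The increasing sequence
$\rho_n$ spends a finite time in each interval $[R_j,R_{j+1})$, while
$t(n)\to\infty$. Hence $\rho_n\to\infty$.
\end{proof}

\section{Leveraging Theorem~\ref{thm:main} for Nonsmooth Non-Convex Problems}
As an illustration, let $f:\R^d\to\R$ be weakly convex, that is,
$f+\frac L2\norm\cdot^2$ is convex. Consider the subgradient method
$x_{n+1}=x_n-\alpha_n\tilde g_n$, without projection. Suppose that
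$\E[\tilde g_n\mid\F_n]$ is within distance $\epsilon$ of $\partial f(x_n)$ and
that the conditional variance of $\tilde g_n$ is at most $KX_n^2$. The
zeroth-order oracle model of \cite{PSM} has this form.

\begin{corollary}
Let Assumption~\ref{as:step} hold. Suppose that there are $c_1,c_2,\mu>0$ and
$\omega\in\mathcal K_\infty$, with $\omega(s)\ge\mu s/\sqrt{\log s}$ for large
$s$, such that for all $x$
\[
c_1\norm x^2\le f(x)-f(0)\le c_2(\norm x+\norm x^2),\qquad
\dist(0,\partial f(x))\ge\omega(\norm x).
\]
Then, for every $\epsilon\ge0$ and with $s=\omega^{-1}(2\epsilon)$,
\[
\limsup_n\norm{x_n}\le\sqrt{c_2(s+s^2)/c_1}\qquad\text{almost surely.}
\]
\end{corollary}

\begin{proof}
A convex function of quadratic growth has subgradients of linear growth, so
$H=-\partial f$ is Marchaud. Weak convexity gives $(\mathrm R_2)$. Let
$\dot y=-\nu+u$ with $\nu\in\partial f(y)$ and $\norm u\le U$. By the chain rule
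for convex functions \cite[Lemme 3.3]{Bre}, for almost all $t$,
\[
\tfrac{d}{dt}f(y)=\ip{\nu}{-\nu+u}\le-\tfrac12\omega(\norm y)^2
\quad\text{whenever }\norm y\ge\omega^{-1}(2U).
\]
The standard comparison argument \cite[Theorems 4.18 and 4.19]{Kha} gives
Assumption~\ref{as:iss} with $\gamma(U)=\sqrt{c_2(s+s^2)/c_1}$, where
$s=\omega^{-1}(2U)$. Thus $\gamma(U)=O(U\sqrt{\log U})$, and
Theorem~\ref{thm:main}(ii) applies.
\end{proof}

After a translation, the smooth Polyak--\L ojasiewicz setting of
\cite[Section V]{PSM} is a special case, with $\omega$ linear.

\section{Conclusion}
We have characterized the ISS gains that force the iterates of \eqref{eq:sri} to
be bounded and to approach the ball of radius $\gamma(\epsilon)$ for all
Robbins--Monro step-sizes. The characterization concerns the class of all systems
with a given gain. An individual system that fails the test may still be stable,
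for instance by Remark~\ref{rem:lyap}. We have not treated the boundary exponent
$p=p^*$ in Theorem~\ref{thm:poly}, necessity in dimensions one and two, or
Markovian noise.

\appendices
\section{Proof of Proposition~\ref{prop:track}}\label{app:track}
Fix $x,v,b$, and write $X=1+\norm x$ and $\alpha=\alpha_n$. Constants below depend
only on $L,\kappa,\epsilon$ and $\sup_k\alpha_k$. Let $H_0(y)$ be the set of
$w\in H(y)$ that satisfy the inequality in $(\mathrm R_q)$. This set is nonempty,
and the inequality is convex in $w$ and closed in $(y,w)$. So $H_0$ is Marchaud.
Treating $s$ as an additional state, we obtain a solution of
\[
\dot y\in H_0(y)+\lambda\big(x+s(v+b)-y\big),\qquad y(0)=y_0 .
\]
It satisfies \eqref{eq:obs}. For almost all $s$ there is $w\in H_0(y(s))$ with
\[
\dot\xi=v-w+b-\lambda\xi .
\]
We also have $x-y=\xi-s(v+b)$ and $\norm{v+b}\le(\kappa+\epsilon)X$.

\emph{Case $q=1$.} Take $\lambda=L+1$ and $c=L+\epsilon$. Then, almost everywhere,
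\[
\tfrac{d}{ds}\norm\xi\le L(1+\norm{x-y})+\epsilon-\lambda\norm\xi
\le c-\norm\xi+L(\kappa+\epsilon)\alpha X .
\]

\emph{Case $q=2$.} We have
\[
\tfrac12\tfrac{d}{ds}\norm\xi^2=\ip{x-y}{v-w}+s\ip{v+b}{v-w}+\ip{\xi}{b}-\lambda\norm\xi^2 .
\]
The first term is at most $L+2L\norm\xi^2+C\alpha X^2$. Linear growth gives
$\norm{v-w}\le C(X+\norm\xi)$, so the second term is at most
$\norm\xi^2+C\alpha X^2$. The third is at most $(\norm\xi^2+\epsilon^2)/2$. With
$\lambda=2L+2$ and $c^2=2L+\epsilon^2$ we obtain
\[
\tfrac{d}{ds}\norm\xi^2\le c^2-\norm\xi^2+C_0\alpha X^2 .
\]
In both cases, integration gives \eqref{eq:err}.

\emph{Measurability.} Consider the set of tuples $(x,v,b,y_0,y_1)$, with
$v\in H(x)$ and $\norm b\le\epsilon$, for which a path satisfying \eqref{eq:obs}
and \eqref{eq:err} joins $y_0$ to $y_1$. Along a convergent sequence of such
tuples, the paths are uniformly bounded by \eqref{eq:err} and uniformly Lipschitz
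by \eqref{eq:obs}. A subsequence converges uniformly, and its limit again
satisfies \eqref{eq:obs} and \eqref{eq:err}. The set is therefore closed. Its
sections in $y_1$ are nonempty, so the Kuratowski--Ryll-Nardzewski theorem
\cite{KRN} provides a Borel selection.\qed

\section{Proof of Proposition~\ref{prop:iss}}\label{app:iss}
Consider a solution $x=(y,z)$ of $\dot x=h(x)+u$ with $\norm{u(\cdot)}\le U$. Let
$j$ be as in the proposition and write $Q=Q(U)$, so that $U\le Q$. We have
$\norm y\le N(y)\le2\norm y$, and $J$ preserves $N$ to first order. Hence, almost
everywhere,
\begin{equation}\label{eq:rhoz}
\dot\rho\le g(\rho,z)+2U\le\varphi(\rho)+2U,\qquad
\tfrac{d}{dt}|z|\le-|z|+2\rho+U .
\end{equation}

\emph{A uniform bound.} For $i\ge j$ we have $\varphi(R_i)+2U\le-m_i/2<0$, so the
set $\{\rho\le R_i\}$ is forward invariant. For $\rho\le R_0$ we have
$\dot\rho\le-\delta_0\rho+2U$. It follows that
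\[
\rho(t)\le\max\{2\rho(0),Q\},\qquad
|z(t)|\le\max\big\{|z(0)|,\ 2\sup_s\rho(s)+U\big\}.
\]
In particular,
\begin{equation}\label{eq:gs}
\norm{x(t)}\le13\norm{x(0)}+4Q .
\end{equation}

\emph{Uniform attraction.} Choose $i$ with $\rho(0),|z(0)|\le R_i$. We claim that
$\rho(t)\le R_j$ for all $t\ge T:=6R_i/m_0$. By invariance, we may assume $i>j$,
and it suffices to show that $\rho$ cannot exceed $R_j$ throughout $[0,T]$.

While $\rho>R_j$, we have $\rho\le R_i$ and $4U\vee m_0\le m(\rho)\le\rho$.
Therefore
\[
\dot z\ge m(\rho)-U\ge m_0/2\ \text{ where }z\le\rho,\qquad
\dot\rho\le-\rho+2U\le-m_0/2\ \text{ where }z\ge\rho .
\]
By the first inequality, the solution reaches $\{z\ge\rho\}$ within time
$4R_i/m_0$. By continuity of the field, $z-\rho$ is increasing near
$\{z=\rho\}$, so the solution stays in $\{z\ge\rho\}$ as long as $\rho>R_j$. By
the second inequality, $\rho$ then reaches $R_j$ within a further time
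$2R_i/m_0$. This proves the claim.

For $t\ge T$ we now have $\rho(t)\le Q+R_0e^{-\delta_0(t-T)}$. The exponential
term is needed only when $j=0$. Since $|z(T)|\le4R_i+2Q+U$, \eqref{eq:rhoz} yields
\begin{equation}\label{eq:ag}
\norm{x(t)}\le4Q+CR_ie^{-\delta_0(t-T)},\qquad t\ge T,
\end{equation}
where neither $C$ nor $T$ depends on the input.

Let $\beta_0(r,t)$ be the supremum of $(\norm{x(s)}-4Q(U))_+$ over $s\ge t$,
$\norm{x(0)}\le r$, all $U$ and all inputs bounded by $U$. It is nondecreasing in
$r$ and nonincreasing in $t$. It is at most $13r$ by \eqref{eq:gs}, and it tends
to $0$ as $t\to\infty$ by \eqref{eq:ag}. It is therefore dominated by the
$\mathcal{KL}$ function
\[
\beta(r,t)=re^{-t}+\int_1^2\!\!\int_0^1\beta_0\big(\sigma r,(t-s)_+\big)\,ds\,d\sigma .
\]
This gives Assumption~\ref{as:iss} with any gain $\gamma_0\ge4Q$.\qed

\end{document}
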